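# A short proof of the optimal classifier theorem for the Matthews Correlation Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Boughorbel, Jarray and El-Anbari showed that the classifier maximizing the Matthews Correlation Coefficient (MCC) thresholds the conditional class probability, and they gave a formula for the threshold. Their proof uses Fréchet derivatives and a continuity assumption. We give a short proof based on the inequality between the arithmetic and geometric means of two numbers. Its only hypothesis is that the conditional class probability is not almost surely constant. One chain of inequalities shows that an optimal classifier exists, that every optimal classifier has the stated form, and that the optimal MCC is the maximum of an explicit function of one variable. The continuity assumption follows as a consequence. We also deduce that the associated plug-in algorithm is consistent for i.i.d. data, provided that the probability estimate converges in $L^1$ and the validation sample grows.

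## 1 Background

When one class is rare, a classifier can be accurate without ever detecting it. A common remedy is to score classifiers by the MCC [1], which is the correlation between the predicted and true labels. The MCC is not the expectation of a pointwise loss, so the usual derivation of the Bayes classifier does not apply to it directly.

The main theorem of Boughorbel, Jarray and El-Anbari [2, Theorem 1] states that the optimal classifier is nevertheless a threshold rule, and identifies its threshold. In this paper we prove that theorem by elementary means and under a weaker hypothesis. The proof rests on two observations. The threshold of [2] is the midpoint of two predictive values. At this midpoint, and at no other point, a lower bound on the MCC given by the arithmetic–geometric mean (AM–GM) inequality is exact.

### 1.1 Earlier proofs and related ideas

The earlier proofs known to us follow two approaches.

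The first differentiates the metric with respect to the classifier and applies a first-order optimality condition. Koyejo et al. [3] did this for linear-fractional metrics, and [2] adapts their method to the MCC. (Our account of that proof relies on the main text of [2]. We have not consulted its supplement.) Yan et al. [4] treat a wider family of metrics when the class probability has a density. Holzmann and Klar [5] follow their argument and obtain a fixed-point equation for the threshold, with the MCC among their examples. This approach starts from a maximizer, so existence needs a separate argument.

The second approach is a reduction to a Neyman–Pearson problem. Singh and Khim [6] use it to show, for any monotone metric and any distribution, that every classifier is matched or beaten by a randomized threshold rule. Their theorem does not identify the threshold or assert that a maximizer exists. More recently, Della Vecchia [7] gave a direct argument without Fréchet derivatives for linear-fractional metrics, a family that does not include the MCC.

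We borrow two classical ideas. Identity (5) below is the excess-risk identity for cost-sensitive classification; see [8, Chapter 2] for equal costs and [7, Lemma 2] for a recent use. The midpoint comes from quantization. Up to a constant, the squared MCC is Otsu's between-class variance [9] of the class probability. In least-squares quantization, an optimal boundary lies midway between the two cell means [10, 11] and carries no mass [12, Section 4]. That theory suggested our argument and offers another route to the theorem, through a variance decomposition and a minimization over two centers. We use none of its results. Our contribution is the AM–GM argument and the resulting product formula (3), which we have not found in the literature.

Section 2 fixes the notation and states the theorems. Section 3 illustrates them on two examples, and Section 4 concludes. Complete proofs are given in the Supporting information at the end of the paper.

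## 2 MCC metric and its optimal classifier

### 2.1 MCC definition

Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$. Write $\eta=\mathbb P(Y=1\mid X)$ and $\pi=\mathbb P(Y=1)=\mathbb E\eta$. A classifier is a measurable map $\theta:\mathcal X\to[0,1]$, where $\theta(x)$ is the probability of predicting 1 at $x$. Deterministic classifiers are those with values in $\{0,1\}$. We abbreviate $\theta(X)$ to $\theta$ and set

$$\gamma=\mathbb E\theta,\qquad TP=\mathbb E[\theta\eta],\qquad \sigma=\sqrt{\pi(1-\pi)}.$$

For $0<\pi<1$, the metric is

$$MCC(\theta)=\frac{TP-\gamma\pi}{\sigma\sqrt{\gamma(1-\gamma)}},$$

with the value 0 when $\gamma\in\{0,1\}$. This convention does not affect the maximizers, because the maximum will be positive.

### 2.2 MCC in terms of predictive values

For $0<\gamma<1$, let

$$a=\frac{TP}{\gamma},\qquad b=\frac{\pi-TP}{1-\gamma}.$$

These are the probabilities that $Y=1$ given a positive and a negative prediction, respectively. Putting them over a common denominator gives

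$$\sigma\,MCC(\theta)=\sqrt{\gamma(1-\gamma)}\,(a-b) \tag{1}$$

and

$$m(\theta):=\frac{a+b}{2}=\frac{TP+\gamma(\pi-2TP)}{2\gamma(1-\gamma)}. \tag{2}$$

The last expression is the threshold of [2]. Assumption A of that paper requires the distribution functions of $\eta$ given $Y=0$ and given $Y=1$ to be continuous at this threshold. Equivalently, $\eta$ has no atom there.

We assume only that $\eta$ is not almost surely constant, which implies $0<\pi<1$. No case of [2] is lost. Indeed, if $\eta$ is constant, then $a=b=m(\theta)=\pi$, every classifier has MCC zero, and Assumption A fails.

### 2.3 Optimal consistent classifier

Write $t_+=\max(t,0)$ and define

$$G(\delta)=\mathbb E(\eta-\delta)_+\cdot\mathbb E(\delta-\eta)_+,\qquad \delta\in[0,1].$$

**Theorem 1 (Optimal classifier).** *Suppose that $\eta$ is not almost surely constant.*

*(i) The MCC attains its maximum over all classifiers, and this maximum is*

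$$MCC^*=\frac{2}{\sigma}\max_{0\le\delta\le1}\sqrt{G(\delta)}>0. \tag{3}$$

*(ii) Every optimal classifier $\theta^*$ satisfies $\theta^*=\mathbf 1\{\eta>\delta^*\}$ almost surely, where*

$$\delta^*=\frac{TP^*+\gamma^*(\pi-2TP^*)}{2\gamma^*(1-\gamma^*)}$$

*and $TP^*,\gamma^*$ are computed from $\theta^*$. Moreover, $\mathbb P(\eta=\delta^*)=0$.*

*(iii) The thresholds $\delta^*$ arising in (ii) are exactly the maximizers of $G$.*

Since $MCC^*>0$, we have $TP^*-\gamma^*\pi>0$. Part (ii) is therefore the formula

$$\theta^*=\operatorname{sign}[(TP^*-\gamma^*\pi)(\eta-\delta^*)]$$

of [2], with the signs $+$ and $-$ read as the labels 1 and 0. Part (ii) also shows that Assumption A holds automatically at an optimum. Because every optimum is deterministic, the theorem remains true if only deterministic classifiers are allowed.

The threshold can be estimated by the following procedure from [2].

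**Algorithm 1: Plug-in MCC classifier.**

1. Divide the sample into parts $S_1$ and $S_2$ of prescribed sizes.
2. Fit an estimate $\hat\eta:\mathcal X\to[0,1]$ of $\eta$ on $S_1$.
3. Among the candidates $\mathbf 1\{\hat\eta>\delta\}$ and $\mathbf 1\{\hat\eta\le\delta\}$, $0<\delta<1$, return a classifier $\hat\theta$ with the largest empirical MCC on $S_2$.

In the empirical MCC, we replace all of $TP$, $\gamma$ and $\pi$ by their frequencies in $S_2$, and use the value 0 if the denominator vanishes. Below, $\|f\|_1=\mathbb E|f(X)|$ is computed with the sample held fixed.

**Theorem 2 (Consistency).** *Suppose that $\eta$ is not almost surely constant, the sample is i.i.d., $|S_2|\to\infty$, and $\|\hat\eta-\eta\|_1\to0$ in probability. Then, in probability,*

$$MCC(\hat\theta)\to MCC^*\qquad\text{and}\qquad \inf_{\theta^*\ \mathrm{optimal}}\|\hat\theta-\theta^*\|_1\to0.$$

*The hypothesis on $\hat\eta$ holds if its excess risk tends to zero in probability for a strictly proper loss with finite, continuous conditional Bayes risk. The logarithmic and squared losses are examples.*

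Theorem 2 of [2] asks only that $\hat\eta$ be obtained with a proper loss. That wording must be understood to include convergence of the estimate, as in [3]. For example, minimizing the logarithmic loss over constant functions leads to MCC zero at every sample size.

## 3 Results on synthetic distributions

### 3.1 The threshold equation is not sufficient

Let $\mathcal X=\{0,\frac12,1\}$ with probabilities $\frac12,\frac14,\frac14$, and let $\eta=X$. Then $\pi=\frac38$ and

$$G(\delta)=\begin{cases}\delta(3-4\delta)/16,&\delta\le\frac12,\\ (1-\delta)(6\delta-1)/32,&\delta\ge\frac12.\end{cases}$$

The maximum is $G(\frac38)=\frac9{256}$, so (3) gives $MCC^*=\sqrt{3/5}$. Table 1 confirms this by enumeration.

**Table 1. The deterministic classifiers with positive MCC.**

| Points labeled 1 | $\gamma$ | $a$ | $b$ | $m(\theta)$ | $MCC^2$ |
|---|---|---|---|---|---|
| $\{1/2,1\}$ | 1/2 | 3/4 | 0 | 3/8 | 3/5 |
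| $\{1\}$ | 1/4 | 1 | 1/6 | 7/12 | 5/9 |
| $\{1/2\}$ | 1/4 | 1/2 | 1/3 | 5/12 | 1/45 |

The second classifier also satisfies $\theta=\mathbf 1\{\eta>m(\theta)\}$, but it is not optimal. Part (iii) of Theorem 1 selects the correct solution of this equation.

### 3.2 The optimum need not be unique

If the three points are equally likely, then $G$ has two maximizers, $\frac38$ and $\frac58$. They define different classifiers, each with MCC equal to $1/\sqrt2$. This is why Theorem 2 uses the distance to the set of optimal classifiers.

## 4 Conclusion

The optimal classifier theorem for the MCC follows from the two-term AM–GM inequality and a pointwise comparison. No differentiation or optimality condition in a function space is needed. For every distribution with a nonconstant class probability, the same argument gives existence, the optimal value, and the absence of ties at the threshold.

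## Supporting information

### S1 Proof of Theorem 1

Call $\theta$ a *$\delta$-rule* if, almost surely, $\theta=1$ on $\{\eta>\delta\}$ and $\theta=0$ on $\{\eta<\delta\}$. For any classifier $\theta$ and any $\delta\in[0,1]$, put

$$U=\mathbb E[\theta(\eta-\delta)],\qquad V=\mathbb E[(1-\theta)(\delta-\eta)].$$

**Two observations.** If $U,V>0$, then $0<\gamma<1$, $U=\gamma(a-\delta)$ and $V=(1-\gamma)(\delta-b)$. By (1) and AM–GM,

$$\sigma\,MCC(\theta)=\sqrt{\gamma(1-\gamma)}\,\big[(a-\delta)+(\delta-b)\big]\ \ge\ 2\sqrt{UV}, \tag{4}$$

with equality exactly when $a-\delta=\delta-b$, that is, when $\delta=m(\theta)$.

Also, considering the two signs of $\eta-\delta$ separately gives

$$\mathbb E(\eta-\delta)_+-U=\mathbb E(\delta-\eta)_+-V=\mathbb E\big[\,|\eta-\delta|\,|\theta-\mathbf 1\{\eta>\delta\}|\,\big]. \tag{5}$$

So $U$ and $V$ are at most the two factors of $G(\delta)$, with equality exactly for $\delta$-rules.

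**The chain.** The function $G$ is continuous, and $G(\pi)>0$ because $\eta$ is not constant. Let $\delta_0$ be any maximizer of $G$ on $[0,1]$, and let $\theta_0$ be any $\delta_0$-rule. Both factors of $G(\delta_0)$ are positive, so (5) and (4) give $\sigma\,MCC(\theta_0)\ge2\sqrt{G(\delta_0)}>0$.

Now take any $\theta$ with positive MCC, and set $\delta=m(\theta)$. Then $b<\delta<a$, so $U,V>0$ and (4) is an equality. Hence

$$\boxed{\ \sigma\,MCC(\theta)=2\sqrt{UV}\ \le\ 2\sqrt{G(m(\theta))}\ \le\ 2\sqrt{G(\delta_0)}\ \le\ \sigma\,MCC(\theta_0).\ } \tag{6}$$

Thus $\theta_0$ is optimal. For any optimal $\theta$, all three inequalities are equalities, which proves (i). The first equality says that $\theta$ is an $m(\theta)$-rule. The second says that $m(\theta)$ maximizes $G$. The third says that $\delta_0=m(\theta_0)$. In view of (2), this proves (ii) and (iii), apart from the claim that there are no ties.

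**No ties.** For every $\delta_0$-rule, the equality $\delta_0=m(\theta_0)$ reads $U/\gamma=V/(1-\gamma)$, where $U$ and $V$ are the two factors of $G(\delta_0)$. Hence all $\delta_0$-rules have the same $\gamma$. Comparing $\mathbf 1\{\eta\ge\delta_0\}$ with $\mathbf 1\{\eta>\delta_0\}$ gives $\mathbb P(\eta=\delta_0)=0$. ∎

### S2 Proof of Theorem 2

The first two steps follow the usual plug-in scheme [3, 13]. We use one external result, the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [14]. It states that the empirical distribution function $F_k$ of $k$ i.i.d. real variables with distribution function $F$ satisfies

$$\mathbb P\big(\sup|F_k-F|>t\big)\le2e^{-2kt^2}\qquad(t>0).$$

**Uniform estimation.** By (1), $|MCC|\le\sqrt{\gamma(1-\gamma)}/\sigma$. The MCC is therefore continuous in the confusion matrix whenever the class proportion is in $(0,1)$, including at $\gamma\in\{0,1\}$. It is uniformly continuous on the compact set of confusion matrices with class proportion in $[\pi/2,(1+\pi)/2]$.

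Given $S_1$, each entry of a candidate's confusion matrix is the probability that $\hat\eta(X)+2Y$ lies in an interval. Applying the cited inequality conditionally on $S_1$ shows that the errors of the empirical entries tend to zero in probability, uniformly over the candidates. Consequently, the supremum $\Delta$ over all candidates of the absolute difference between empirical and true MCC tends to zero in probability.

**Convergence of the MCC.** Fix an optimal $\theta^*=\mathbf 1\{\eta>\delta^*\}$. Since $b<\delta^*<a$, we have $\delta^*\in(0,1)$, so $\tilde\theta=\mathbf 1\{\hat\eta>\delta^*\}$ is a candidate. For every $t>0$, Markov's inequality gives

$$\|\tilde\theta-\theta^*\|_1\le\mathbb P(|\eta-\delta^*|\le t)+\|\hat\eta-\eta\|_1/t.$$

As $\mathbb P(\eta=\delta^*)=0$, the left side tends to zero in probability. By continuity, $MCC(\tilde\theta)\to MCC^*$ in probability. The first assertion follows from

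$$MCC^*\ge MCC(\hat\theta)\ge MCC(\tilde\theta)-2\Delta.$$

**Convergence of the classifier.** It suffices to show that any nonrandom sequence $\theta_k$ with $MCC(\theta_k)\to MCC^*$ has a subsequence converging in $L^1$ to an optimal classifier. Pass to a subsequence along which $MCC(\theta_k)>0$ and $\delta_k=m(\theta_k)$ converges to some $\delta$. Let $U_k$, $V_k$ and $r_k$ be the values of $U$, $V$ and the right side of (5) at $(\theta_k,\delta_k)$.

By (6), $\delta$ maximizes $G$ and $G(\delta_k)-U_kV_k\to0$. By (5),

$$G(\delta_k)-U_kV_k\ge r_k\,\mathbb E(\delta_k-\eta)_+.$$

The last expectation has a positive limit, so $r_k\to0$. Whenever $|\delta_k-\delta|<t$,

$$\|\theta_k-\mathbf 1\{\eta>\delta\}\|_1\le\mathbb P(|\eta-\delta|\le2t)+r_k/t.$$

Let $k\to\infty$ and then $t\to0$. By Theorem 1, $\mathbb P(\eta=\delta)=0$ and $\mathbf 1\{\eta>\delta\}$ is optimal, which proves the second assertion.

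**Proper losses.** This step is a standard regret bound; compare [15]. For a loss $\ell\ge0$, let

$$L(p,q)=p\,\ell(1,q)+(1-p)\,\ell(0,q),\qquad H(p)=L(p,p),$$

with $0\cdot\infty=0$. Our hypotheses are that the conditional Bayes risk $H$ is finite and continuous on $[0,1]$, and that $L(p,q)>H(p)$ for $q\ne p$.

For $p\neq q$, put $s=(p+q)/2$. Since $L$ is affine in its first argument,

$$L(p,q)+H(q)=2L(s,q)\ge2H(s),\qquad 2H(s)=L(p,s)+L(q,s)>H(p)+H(q).$$

Therefore

$$L(p,q)-H(p)\ge2H(s)-H(p)-H(q)>0.$$

For $0<t<1$, the middle expression is at least some $c_t>0$ on the compact set $\{|p-q|\ge t\}$. The excess risk $R=\mathbb E[L(\eta,\hat\eta)-H(\eta)]$, computed with the sample held fixed, thus satisfies $\|\hat\eta-\eta\|_1\le t+R/c_t$. Hence $R\to0$ in probability implies $\|\hat\eta-\eta\|_1\to0$ in probability. ∎
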